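\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\lsum}{\bar\lambda}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Learning Fair Scoring Functions without Density Bounds:\\
Minimax Rates under ROC-based Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise ROC-based constraints ask a scoring function to treat two groups alike at prescribed operating points, among positives, among negatives, or both. Vogel, Bellet and Cl\'emen\c{c}on proved a generalization bound for bipartite ranking under such constraints. It requires all score densities to lie between two constants, and it grows linearly with their ratio $\kappa$. In this paper, we study when this requirement can be dropped. If the constraints concern one label only, we remove it, for any number and any placement of constraints. Our learner exchanges suitably chosen adjacent intervals of scores, and its output is deterministic and does not use the sensitive attribute. Every learner restricted to the original class must pay the factor $\kappa$. If both labels are constrained, on a fixed grid, we show that $\kappa$ need only multiply the smaller of the two total penalty weights. No learner avoids this term when some constrained false positive rate lies below some constrained true positive rate. In both cases we obtain the minimax rate for each fixed grid, with no logarithmic loss, in the sample size, the VC dimension, the confidence level, the smallest group probability, the penalty strengths and $\kappa$.
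\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In lending, medicine and criminal justice, a decision is often taken by comparing a learned score with a threshold that is chosen after training. Fairness must then hold at the operating points where the score may be used. \citet{VBC21} formalized this requirement for \emph{bipartite ranking}. They compare the score distributions of two groups through a ROC curve, separately for positives and for negatives, and penalize the distance from this curve to the diagonal at finitely many levels.

Their main guarantee \citep[Theorem~3]{VBC21} states that maximizing the empirical penalized $\auc$ over a class of VC dimension $V$ gives, at fixed confidence, an excess risk of order at most
\begin{equation}\label{eq:old}
\Big(\frac{1}{\epsilon^{2}}+\frac{\kappa\lsum}{\epsilon}\Big)\sqrt{\frac Vn}.
\end{equation}
Here $\epsilon$ is a lower bound on the probability of each label--group pair and $\lsum$ is the total weight of the penalties. The number $\kappa=B/b$ comes from the assumption that all conditional densities of all scores in the class lie in $[b,B]$. That assumption is hard to verify, and $\kappa$ is large or infinite in ordinary situations.

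\begin{example}[Short credit histories]\label{ex:credit}
A lender wants creditworthy applicants from two groups to be accepted at equal rates. Many applicants of one group have short credit histories and receive nearly the same score. Around that score, a small move of the threshold changes the acceptance rate of this group a lot and hardly affects the other group. The ROC curve between the groups is almost vertical there, and \eqref{eq:old} is uninformative.
\end{example}

\textbf{Contributions.}
Let $1-\delta$ be the confidence level and $r_n=\sqrt{(V+\log(1/\delta))/(n\epsilon)}$. We first prove a geometric result. Any score without ties can be rearranged, at an $\auc$ cost of $O(h)$, so that its fairness on one label survives an error of size $h$ in the operating point, at all levels at once. This leads to a learner with excess risk
\[
O\big((1+\lsum)\,r_n\big)
\]
whenever the constraints concern one label, as in Example~\ref{ex:credit}. No density is assumed to exist, and the constant is universal. With constraints on both labels and a fixed grid of levels, the same learner has excess risk
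\[
O\big((1+\lsum)\,r_n+\lmin\min(1,\kappa r_n)\big),
\]
where $\lmin$ is the smaller of the total weights put on the two labels. On every grid, its guarantee is smaller than \eqref{eq:old} by a factor of order at least $\epsilon^{-1/2}$.

We then prove matching lower bounds. Learners that return a member of the class must pay $\lsum\min(1,\kappa r_n)$, even for a single constraint. With constraints on both labels, the term $\lmin\min(1,\kappa r_n)$ is necessary for all learners, up to the trivial cap on the risk. This holds as soon as one level for the negatives is below one level for the positives, as in the real data experiments of \citet{VBC21}.

\textbf{Outline.}
Section~\ref{sec:background} gives the setting and reviews earlier work. Section~\ref{sec:rotation} presents the rearrangement. Section~\ref{sec:learning} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the supplementary material.

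\section{BACKGROUND \& RELATED WORK}\label{sec:background}

This section fixes the notation, which follows \citet{VBC21}, and describes the known guarantees.

\subsection{Probabilistic Framework}

We observe $n$ independent copies of $(X,Y,Z)$, with features $X\in\X$, label $Y\in\{-1,+1\}$ and group $Z\in\{0,1\}$. The laws of $X$ given $Y=+1$ and $Y=-1$ are $G$ and $H$. Conditioning also on $Z=z$ gives $G^{(z)}$ and $H^{(z)}$. A hat denotes the empirical version of a quantity.

A \emph{score} is a measurable map $s:\X\to(0,1]$. The choice of range costs no generality, as only the induced order matters. The \emph{top sets} of $s$ are the sets $\{s>t\}$, $t\in\R$. For a law $F$ on $\X$, $F_s$ is the c.d.f.\ of $s(X)$ under $F$. We call $s$ \emph{tie-free} if the four c.d.f.'s $G_s^{(z)},H_s^{(z)}$ are continuous. We work with a class $\cS$ of scores and take the usual measurability of suprema for granted.

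\begin{assumption}\label{ass:basic}
The top sets of the scores in $\cS$ form a class of VC dimension at most $V$, with $V\ge1$. Every $s\in\cS$ is tie-free, and $\p\{Y=y,Z=z\}\ge\epsilon>0$ for all $y,z$.
\end{assumption}

\subsection{Bipartite Ranking under ROC-based Constraints}

For c.d.f.'s $F_0,F_1$ of bounded variables and $\alpha\in[0,1]$, let
\begin{equation}\label{eq:roc}
\roc_{F_0,F_1}(\alpha):=1-F_1\circ F_0^{-1}(1-\alpha)=\sup\{1-F_1(t):\ 1-F_0(t)\le\alpha\}.
\end{equation}
Ranking accuracy is measured by $\auc(s):=\p\{s(X)>s(X')\}+\frac12\p\{s(X)=s(X')\}$, where $X\sim G$ and $X'\sim H$ are independent. For tie-free $s$, it is the area under $\roc_{H_s,G_s}$. For $F\in\{G,H\}$, unfairness at level $\alpha$ is measured by
\[
\Delta_{F,\alpha}(s):=\roc_{F_s^{(0)},F_s^{(1)}}(\alpha)-\alpha .
\]
Let $\Lambda$ specify, for each $F$, levels $\alpha_F^{(1)}<\dots<\alpha_F^{(m_F)}$ and positive weights $\lambda_F^{(k)}$. We allow $m_F=0$. The objective and the excess risk are
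\[
L_\Lambda(s):=\auc(s)-\sum_{F\in\{G,H\}}\sum_{k=1}^{m_F}\lambda_F^{(k)}\big|\Delta_{F,\alpha_F^{(k)}}(s)\big|,
\qquad
\cE(s):=\sup_{s'\in\cS}L_\Lambda(s')-L_\Lambda(s).
\]
We write
\[
\lsum_F=\sum_k\lambda_F^{(k)},\qquad \lsum=\lsum_G+\lsum_H,\qquad \lmin=\min(\lsum_G,\lsum_H),\qquad r_n=\sqrt{\frac{V+\log(1/\delta)}{n\epsilon}}.
\]
The grid is \emph{$\omega$-separated} if, for each $F$, consecutive terms of $0,\alpha_F^{(1)},\dots,\alpha_F^{(m_F)},1$ differ by at least $\omega>0$.

A \emph{learner} maps the sample, possibly at random, to a score. It is \emph{proper} if its output always lies in $\cS$. In the lower bounds, the output may also be a randomized score $s(x,u)$, with $u$ independent and uniform on $[0,1]$. Ties of the output are broken uniformly at random, so that it is always tie-free.

\subsection{Existing Guarantees}

\textbf{Fairness in ranking.}
The bound \eqref{eq:old} concerns the maximizer $\widehat s_\Lambda$ of $\widehat L_\Lambda$ over $\cS$. It uses Assumption~\ref{ass:basic} and the following condition, which is Assumption~1 of \citet{VBC21} after rescaling.

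\begin{assumption}\label{ass:density}
For all $s\in\cS$, the four c.d.f.'s $G_s^{(z)},H_s^{(z)}$ are continuously differentiable on $(0,1)$, with derivatives in an interval $[b,B]$ such that $B/b\le\kappa<\infty$.
\end{assumption}

To our knowledge, \eqref{eq:old} is still the best guarantee for this objective, and no lower bound has been given. Later work studies optimization under $\auc$-based constraints \citep{YLY23} or under ROC constraints at fixed thresholds \citep{Yang25}, and the post-processing of a given score \citep{FROC}. In regression, \citet{Char26} give finite-sample guarantees for parity at finitely many thresholds under a continuity assumption. Their thresholds are fixed in advance and their predictor uses the group.

\textbf{Fairness in binary classification.}
For equalized odds \citep{HPS16}, \citet{Wood17} obtain the rate $r_n$ by conditioning on labels and groups. We use the same device, and it accounts for our improved dependence on $\epsilon$. See \citet{APS23} for the analogous gain in imbalanced classification. \citet{Wood17} also show that it helps to leave the class, through a randomized correction that uses $Z$. Their constraints involve no unknown quantile, so the factor $\kappa$ has no counterpart there.

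\section{FROM POINTWISE TO LOCALLY STABLE FAIRNESS}\label{sec:rotation}

We first explain where $\kappa$ comes from, and then present the rearrangement that removes it.

\subsection{Limitations of Pointwise Estimates}

The sample locates the curve $\roc_{F_s^{(0)},F_s^{(1)}}$ up to errors of order $r_n$ in both coordinates. Where the curve has slope $\kappa$, the horizontal error becomes an error of order $\kappa r_n$ on $\Delta_{F,\alpha}(s)$. What the data do bound from above is the unfairness at $\alpha$, in terms of the largest empirical unfairness in a window around $\alpha$. We therefore define
\[
W^{r}_{F,\alpha}(s):=\sup\big\{|\Delta_{F,\alpha'}(s)|:\ \alpha'\in[0,1],\ |\alpha'-\alpha|\le r\big\}.
\]
This is the classical idea behind ROC confidence bands made of Kolmogorov--Smirnov rectangles \citep{Camp94}. It does not suffice by itself, because $W^r_{F,\alpha}$ may be large for the best score in $\cS$ even when that score is exactly fair at $\alpha$.

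\subsection{Block Rotations}

Call $1-s(x)\in[0,1)$ the \emph{position} of $x$. We identify a set of positions with its preimage in $\X$, so that the top sets of $s$ are the intervals $[0,t)$.

\begin{definition}[Rotation]
Choose finitely many disjoint blocks $[u,w)\subset[0,1)$ and a point $v\in[u,w]$ for each. In every block, exchange the parts $[u,v)$ and $[v,w)$ by translating them. The score with these new positions is a \emph{rotation} of $s$. The set of all rotations of members of $\cS$ is denoted by $\cS^\circ$. It contains $\cS$.
\end{definition}

A rotation is a deterministic function of $s(x)$, and it is tie-free if $s$ is. Its top sets are
\begin{equation}\label{eq:topsets}
\begin{gathered}
[0,t)\quad\text{for $t$ not interior to a block},\\
[0,u)\cup[v,t)\quad\text{for } t\in[v,w],\qquad\qquad [0,t)\cup[v,w)\quad\text{for }t\in[u,v].
\end{gathered}
\end{equation}
Each is a union of at most two intervals, however many blocks there are. Thus $\cS^\circ$ is statistically no harder to handle than $\cS$. The next result shows that it is rich enough.

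\begin{theorem}\label{th:rotation}
Let $s$ be tie-free, $F\in\{G,H\}$ and $h>0$. There is a rotation $s^\circ$ of $s$ such that $|\auc(s^\circ)-\auc(s)|\le12h$ and
\[
|\Delta_{F,\alpha'}(s^\circ)|\le|\Delta_{F,\alpha}(s)|+10h
\qquad\text{for all }\alpha,\alpha'\in[0,1]\text{ with }|\alpha-\alpha'|<h .
\]
\end{theorem}

The rotated curve may still be steep. The proof shifts it towards the diagonal: to the right where it lies above, and to the left where it lies below. Every final part of an excursion above the diagonal has at least as much mass in group $0$ as in group $1$. We promote one small interval at each dyadic distance from the end of the excursion, chosen so that the $\auc$ costs sum to $O(h)$.

\section{LEARNING UNDER ROC FAIRNESS CONSTRAINTS}\label{sec:learning}

In this section, we define the learner and bound its excess risk. We then show that the bounds cannot be improved.

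\subsection{Learning with Rotated Scores}

Let $N$ be the smallest of the four sample sizes of the label--group pairs. Set
\[
r:=3C_0\sqrt{(V+\log(12/\delta))/N},
\]
where $C_0$ is the universal constant of the VC inequality (Lemma~\ref{lem:vc}). Our learner returns a maximizer $\widetilde s_\Lambda$ over $\cS^\circ$ of the pessimistic criterion
\[
\widetilde L_\Lambda(s):=\widehat{\auc}(s)-\sum_{F\in\{G,H\}}\sum_{k=1}^{m_F}\lambda_F^{(k)}\,\widehat W^{r}_{F,\alpha_F^{(k)}}(s).
\]
The maximum is attained, since the criterion depends only on how $s$ orders the sample. If $N=0$, any element of $\cS$ is returned. The learner does not need to know $\epsilon$ or $\kappa$.

\begin{theorem}\label{th:upper}
There is a universal constant $C$ such that, under Assumption~\ref{ass:basic}, for all $n\ge1$ and $\delta\in(0,1)$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
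\item[(a)] For every grid, $\cE(\widetilde s_\Lambda)\le C(1+\lsum)r_n+\lmin$. In particular, if $m_G=0$ or $m_H=0$,
\[
\cE(\widetilde s_\Lambda)\le C\,(1+\lsum)\sqrt{\frac{V+\log(1/\delta)}{n\epsilon}} .
\]
\item[(b)] If Assumption~\ref{ass:density} holds and the grid is $\omega$-separated,
\[
\cE(\widetilde s_\Lambda)\le \frac C\omega\Big[(1+\lsum)r_n+\lmin\min(1,\kappa r_n)\Big].
\]
\item[(c)] If Assumption~\ref{ass:density} holds, then for every grid both $\cE(\widetilde s_\Lambda)$ and $\cE(\widehat s_\Lambda)$ are at most
$C\,[\,r_n+\lsum\min(1,\kappa r_n)\,]$.
\end{enumerate}
\end{theorem}

Part (c) is a direct sharpening of \eqref{eq:old} and needs no rotation. Parts (a) and (b) are the main improvements. For $\widetilde s_\Lambda$, the proofs use the density bound only for the score one competes with, and not for the rest of the class.

Since Theorem~\ref{th:rotation} covers all levels at once, we can also enforce a continuum of hard constraints on one label.

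\begin{corollary}\label{cor:hard}
Fix $F\in\{G,H\}$ and any tolerance function $\gamma:[0,1]\to[0,1]$. Let $\cS_\gamma$ be the set of $s\in\cS$ with $|\Delta_{F,\alpha}(s)|\le\gamma(\alpha)$ for all $\alpha$. There is a learner with output $\widetilde s\in\cS^\circ$ such that, if Assumption~\ref{ass:basic} holds and $\cS_\gamma\neq\emptyset$, then with probability at least $1-\delta$,
\[
\auc(\widetilde s)\ge\sup_{s\in\cS_\gamma}\auc(s)-Cr_n
\qquad\text{and}\qquad
|\Delta_{F,\alpha}(\widetilde s)|\le\gamma(\alpha)+Cr_n\ \text{ for all }\alpha .
\]
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
Fix the levels, all in $(0,1)$. There are $c,\kappa_0>0$ depending only on the levels, and for each integer $V\ge3$ a class $\cS$, with the following property. Let $n\ge1$, $\epsilon\le1/4$, $\delta\le1/16$ and $\kappa\ge\kappa_0$. Let the weights be arbitrary, the largest being $\lambda$. For every learner and each $\Phi$ below, some distribution satisfies Assumptions~\ref{ass:basic} and~\ref{ass:density} and makes the excess risk at least $c\,\Phi$ with probability larger than $\delta$.
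\begin{enumerate}
\item[(a)] $\Phi=\min\{1,(1+\lambda)r_n\}$.
\item[(b)] $\Phi=\lambda\min(1,\kappa r_n)$, if the learner is proper.
\item[(c)] $\Phi=\min\{1,\lambda'\min(1,\kappa r_n)\}$, if $\alpha_H^{(i)}<\alpha_G^{(j)}$ for some $i,j$ and $\lambda'=\min(\lambda_H^{(i)},\lambda_G^{(j)})$.
\end{enumerate}
\end{theorem}

Take $\kappa\ge1/r_n$. Part (b) then shows that no proper learner is uniformly consistent under Assumption~\ref{ass:basic} alone, so Theorem~\ref{th:upper}(a) cannot follow from a better analysis of $\widehat s_\Lambda$. Part (c) shows that one constraint on each label can make uniform consistency impossible for every learner. The reason is that the top sets of a score are nested. The two constraints can then force the score to contain an almost exactly optimal classifier for group $0$, and any error in this classifier is multiplied by $\kappa$.

For a class $\cS$ and a learner, consider the supremum of the $(1-\delta)$-quantile of the excess risk over all distributions satisfying Assumptions~\ref{ass:basic} and~\ref{ass:density}. Take its infimum over learners, and then the supremum over classes of dimension at most $V$. Call the result $\mathcal M$, or $\mathcal M_{\rm proper}$ when only proper learners are allowed.

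\begin{corollary}\label{cor:minimax}
Let the parameters be as in Theorem~\ref{th:lower}, with equal weights within each label. Up to constants depending only on the levels,
\[
\mathcal M_{\rm proper}\asymp\min(1,r_n)+\lsum\min(1,\kappa r_n).
\]
If $m_Gm_H=0$, or if $\alpha_H^{(i)}<\alpha_G^{(j)}$ for some $i,j$, then also
\[
\mathcal M\asymp\min\big\{1,\ (1+\lsum)r_n+\lmin\min(1,\kappa r_n)\big\}.
\]
\end{corollary}

\section{DISCUSSION}\label{sec:discussion}

For proper learners, the density ratio multiplies the larger of the two total penalty weights. With block rotations it multiplies only the smaller one, and it disappears when a single label is constrained.

Three questions remain. First, when both labels are constrained and no level for the negatives is below a level for the positives, we do not know whether the term in $\lmin$ is needed. Second, we have not optimized the dependence on the grid in Theorems~\ref{th:upper}(b) and~\ref{th:lower}. Third, our results are statistical. Like \eqref{eq:old}, they concern exact maximizers of a discontinuous criterion, and efficient relaxations are left for future work.

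\begin{thebibliography}{99}

\bibitem[Aghbalou et~al.(2023)]{APS23}
A.~Aghbalou, F.~Portier and A.~Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Campbell(1994)]{Camp94}
G.~Campbell. Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. \emph{Statistics in Medicine}, 13:499--508, 1994.

\bibitem[Charpentier et~al.(2026)]{Char26}
A.~Charpentier, C.~Denis, R.~Elie, M.~Hebiri and F.~Hu. Fair regression under localized demographic parity constraints. arXiv:2603.25224, 2026.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV08}
S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics}, 36:844--874, 2008.

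\bibitem[Cl\'emen\c{c}on and Robbiano(2011)]{CR11}
S.~Cl\'emen\c{c}on and S.~Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In \emph{ICML}, 2011.

\bibitem[Hardt et~al.(2016)]{HPS16}
M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NIPS}, 2016.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vogel et~al.(2021)]{VBC21}
R.~Vogel, A.~Bellet and S.~Cl\'emen\c{c}on. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. In \emph{AISTATS}, PMLR 130:784--792, 2021. arXiv:2002.08159.

\bibitem[Vummintala et~al.(2024)]{FROC}
A.~M. Vummintala, S.~Das and S.~Gujar. FROC: building fair ROC from a trained classifier. arXiv:2412.14724, 2024.

\bibitem[Woodworth et~al.(2017)]{Wood17}
B.~Woodworth, S.~Gunasekar, M.~I. Ohannessian and N.~Srebro. Learning non-discriminatory predictors. In \emph{COLT}, 2017.

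\bibitem[Yang et~al.(2025)]{Yang25}
M.~Yang, G.~Li, Q.~Hu, Q.~Lin and T.~Yang. Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. arXiv:2504.15243, 2025.

\bibitem[Yao et~al.(2023)]{YLY23}
Y.~Yao, Q.~Lin and T.~Yang. Stochastic methods for AUC optimization subject to AUC-based fairness constraints. In \emph{AISTATS}, 2023. arXiv:2212.12603.

\end{thebibliography}

\newpage
\section*{SUPPLEMENTARY MATERIAL}
\appendix

\section{Proof of Theorem~\ref{th:rotation}}\label{app:rotation}

Let $F'$ be the element of $\{G,H\}$ other than $F$. Set $x(t)=F^{(0)}([0,t))$ and $y(t)=F^{(1)}([0,t))$. Both are continuous and nondecreasing from $0$ to $1$ on $[0,1]$.

The \emph{curve} of a tie-free score is the set of points $(F^{(0)}(E),F^{(1)}(E))$, where $E$ ranges over its top sets. It is continuous and monotone. By \eqref{eq:roc}, it contains the point $(\alpha,\alpha+\Delta_{F,\alpha})$ for each $\alpha$.

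An \emph{excursion} is a connected component $(u,w)$ of $\{t:x(t)\ne y(t)\}$. It is \emph{upper} if $y>x$ on it, and \emph{lower} otherwise. It is \emph{long} if $x(w)-x(u)\ge h$. There are finitely many long excursions, and we modify only those.

The \emph{reflection} reverses positions by $t\mapsto1-t$. It replaces top sets by their complements and each point $(x,y)$ of a curve by $(1-x,1-y)$. It maps rotations to rotations and exchanges upper and lower excursions. Endpoints of intervals have no mass and play no role.

\medskip\noindent\emph{Construction on a long upper excursion.}
Since $y(w)=x(w)$ and $y\ge x$ on $[u,w]$,
\begin{equation}\label{eq:tail}
F^{(1)}([t,w))\le F^{(0)}([t,w))\qquad\text{for all }t\in[u,w].
\end{equation}
Let $J\ge0$ be the integer with $2^Jh\le x(w)-x(u)<2^{J+1}h$. Choose $w=c_0>c_1>\dots>c_{2^J}\ge u$ with $x(c_i)=x(w)-ih$. Each \emph{cell} $[c_i,c_{i-1})$ has $F^{(0)}$-mass $h$. Let
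\[
U_0=[c_1,c_0),\qquad U_j=[c_{2^j},c_{2^{j-1}})\quad(1\le j\le J).
\]
The set $U_j$ consists of $n_j\ge2^{j-1}$ cells, and \eqref{eq:tail} gives $F^{(1)}(U_j)\le2^jh\le2n_jh$. So fewer than half of its cells have $F^{(1)}$-mass above $4h$. Likewise, fewer than half have $F'$-mass above $2F'(U_j)/n_j$. Hence some cell $P_j\subset U_j$ satisfies
\begin{equation}\label{eq:cell}
F^{(0)}(P_j)=h,\qquad F^{(1)}(P_j)\le4h,\qquad F'(P_j)\le2^{2-j}F'(U_j).
\end{equation}
For $j<J$, let the block $K_j$ run from the right end of $P_{j+1}$ to the right end of $P_j$. Let $K_J$ run from $u$ to the right end of $P_J$. As $P_0=U_0$, these blocks partition $[u,w)$. We rotate $K_j$ by moving $P_j$ to its front.

On each long lower excursion we use the reflection of this construction. Together, these blocks define $s^\circ$.

\medskip\noindent\emph{Dealing with the $\auc$.}
The block $K_j$ lies in an interval $[t,w)\subset[u,w)$ of $F^{(0)}$-mass at most $2^{j+1}h$. Since $F$ is a mixture of $F^{(0)}$ and $F^{(1)}$, \eqref{eq:tail} and \eqref{eq:cell} give $F(K_j)\le2^{j+1}h$ and $F(P_j)\le4h$. Two points change order only if they lie in the same block $K_j$ and one of them lies in $P_j$. The excursion therefore changes the $\auc$ by at most
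\[
\sum_j\big[F(P_j)F'(K_j)+F'(P_j)F(K_j)\big]\le\sum_j\big[4hF'(K_j)+8hF'(U_j)\big]\le12h\,F'([u,w)).
\]
The same holds for lower excursions. Excursions are disjoint, so the total is at most $12h$.

\medskip\noindent\emph{Dealing with the curve.}
Let $(x_0,y_0)=(x(t_0),y(t_0))$ be a point of the curve of $s$, and $(x',y')$ a point of the curve of $s^\circ$. We claim that
\begin{equation}\label{eq:claim}
x'<x_0+h\quad\Longrightarrow\quad y'\le\max(x_0,y_0)+9h .
\end{equation}
This is clear if $x_0+h>1$. Otherwise, since top sets are nested, it suffices to find a top set $E$ of $s^\circ$ with
\[
F^{(0)}(E)\ge x_0+h\qquad\text{and}\qquad F^{(1)}(E)\le\max(x_0,y_0)+9h.
\]
Choose $t_1>t_0$ with $x(t_1)=x_0+h$. There are four cases.

\begin{enumerate}
\item If $t_1$ lies in no excursion, take $E=[0,t_1)$. Both masses equal $x_0+h$.

\item If $t_1$ lies in an excursion $(u,w)$ that is not long, take $E=[0,w)$. Both masses equal $x(w)\in[x_0+h,x_0+2h]$.

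\item Suppose that $t_1$ lies in a long lower excursion $(u,w)$. By \eqref{eq:topsets}, each top set $E$ of $s^\circ$ between $[0,u)$ and $[0,w)$ is an interval $[0,t)$, $t\in[u,w]$, with part of one cell removed. Thus $F^{(1)}(E)\le y(t)\le x(t)\le F^{(0)}(E)+h$. By continuity, one such set has $F^{(0)}(E)=x_0+h$.

\item Suppose that $t_1$ lies in a long upper excursion $(u,w)$. Let $t=\max(t_0,u)\in[u,w)$. Then $x(t)\ge x_0$. Also $y(t)\le\max(x_0,y_0)+h$, because $y(u)=x(u)\le x_0+h$. Take
\[
E=\begin{cases}
[0,t)\cup P_j&\text{if }t\in K_j\setminus P_j,\\
[0,t)\cup P_j\cup P_{j-1}&\text{if }t\in P_j\text{ and }j\ge1,\\
[0,t)\cup P_0=[0,w)&\text{if }t\in P_0 .
\end{cases}
\]
By \eqref{eq:topsets} this is a top set of $s^\circ$, and by \eqref{eq:cell} we have $F^{(1)}(E)\le y(t)+8h$. In the first two lines, $E$ contains a whole cell disjoint from $[0,t)$, so $F^{(0)}(E)\ge x_0+h$. In the third, $F^{(0)}(E)\ge x(t_1)=x_0+h$.
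\end{enumerate}

\noindent\emph{Conclusion.}
This proves \eqref{eq:claim}. Applying it after reflection shows that $x'>x_0-h$ implies $y'\ge\min(x_0,y_0)-9h$. So if $|x'-x_0|<h$, then $|y'-x_0|\le|y_0-x_0|+9h$, and hence $|y'-x'|\le|y_0-x_0|+10h$. It remains to take $(x_0,y_0)=(\alpha,\alpha+\Delta_{F,\alpha}(s))$ and $(x',y')=(\alpha',\alpha'+\Delta_{F,\alpha'}(s^\circ))$. \qed

\section{Proofs of Generalization Bounds}

\subsection{Preliminary Results}

The first lemma is the VC inequality without logarithmic factor \citep[Theorems~3.2 and~3.4]{BBL05}.

\begin{lemma}\label{lem:vc}
There is a universal constant $C_0$ with the following property. Let $\mathcal A$ be a class of sets of VC dimension at most $V$, with $V\geq1$, and let $\widehat\mu$ be the empirical measure of $m$ independent draws from $\mu$. With probability at least $1-\delta$,
\[
\sup_{A\in\mathcal A}|\widehat\mu(A)-\mu(A)|\le C_0\sqrt{(V+\log(1/\delta))/m}.
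\]
\end{lemma}

By \eqref{eq:roc}, a ROC curve is determined by the set of points $(1-F_0(t),1-F_1(t))$. We call two ROC curves \emph{$r$-close} if each point of either set is within $r$, in both coordinates, of a point of the other.

\begin{lemma}\label{lem:close}
Let $R$ and $R'$ be $r$-close ROC curves and let $\alpha\in[0,1]$.
\begin{enumerate}
\item[(i)] $|R(\alpha)-\alpha|\le\sup\{|R'(\alpha')-\alpha'|:\alpha'\in[0,1],\ |\alpha'-\alpha|\le r\}+2r$.
\item[(ii)] If $R$ is $\kappa$-Lipschitz and $R(0)=0$, then $|R'(\alpha)-R(\alpha)|\le(\kappa+1)r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:roc}, $R(\alpha)\le R'(\min(1,\alpha+r))+r$ for all $\alpha$, and the same holds with $R$ and $R'$ exchanged.

If $\alpha+r\le1$, this gives $R(\alpha)-\alpha\le R'(\alpha+r)-(\alpha+r)+2r$. Otherwise $R(\alpha)-\alpha<r$. If $\alpha\ge r$, it gives $R(\alpha)-\alpha\ge R'(\alpha-r)-(\alpha-r)-2r$. Otherwise $R(\alpha)-\alpha>-r$. This proves (i).

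For (ii), we get $R'(\alpha)\le R(\alpha)+(\kappa+1)r$. If $\alpha\ge r$, then $R'(\alpha)\ge R(\alpha-r)-r\ge R(\alpha)-(\kappa+1)r$. If $\alpha<r$, then $R'(\alpha)\ge0\ge R(\alpha)-\kappa r$.
\end{proof}

We use two more elementary facts.
\begin{enumerate}
\item[(F1)] Let $s$ be tie-free with $F^{(1)}(s\in I)\le\kappa F^{(0)}(s\in I)$ for all intervals $I$. Then $\kappa\ge1$, and $\roc_{F_s^{(0)},F_s^{(1)}}$ vanishes at $0$ and is $\kappa$-Lipschitz. As it is nondecreasing, $\alpha\mapsto\Delta_{F,\alpha}(s)$ is also $\kappa$-Lipschitz. Under Assumptions~\ref{ass:basic} and~\ref{ass:density}, this applies to every $s\in\cS$.
\item[(F2)] We have $\auc(s)=\int\frac12(H_s(t)+H_s(t-))\,dG_s(t)=1-\int\frac12(G_s(t)+G_s(t-))\,dH_s(t)$. So changing both $G_s$ and $H_s$ by at most $r$ in sup norm changes the $\auc$ by at most $2r$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:upper}}

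The excess risk never exceeds $1+\lsum$. Taking $C\ge5$, we may thus assume $r_n\le1/5$, which implies $n\epsilon\ge8\log(8/\delta)$. By Chernoff's bound, $\p\{N<n\epsilon/2\}\le4e^{-n\epsilon/8}\le\delta/2$.

Apply Lemma~\ref{lem:vc} with $\delta/12$ to the top sets of $\cS$ six times: to the four laws $G^{(z)},H^{(z)}$ conditionally on the labels and groups, and to $G,H$ conditionally on the labels. Each subsample has at least $N$ points. By \eqref{eq:topsets}, the indicator of a top set of a rotation is a signed sum of at most three indicators of top sets of the original score. We obtain an event of probability at least $1-\delta$ on which $r\le8C_0r_n$ and all six empirical measures are within $r$ of the true ones on all top sets of $\cS^\circ$. We work on this event.

By (F2) and Lemma~\ref{lem:close}(i), for all $s\in\cS^\circ$, $F$ and $\alpha$,
\begin{equation}\label{eq:dev}
|\widehat{\auc}(s)-\auc(s)|\le2r,\qquad
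|\Delta_{F,\alpha}(s)|-2r\le\widehat W^r_{F,\alpha}(s)\le W^{2r}_{F,\alpha}(s)+2r .
\end{equation}
In particular $L_\Lambda(\widetilde s_\Lambda)\ge\widetilde L_\Lambda(\widetilde s_\Lambda)-2r(1+\lsum)$. Since $\widetilde s_\Lambda$ maximizes $\widetilde L_\Lambda$, every $s^\circ\in\cS^\circ$ satisfies
\begin{equation}\label{eq:oracle}
L_\Lambda(\widetilde s_\Lambda)\ge\auc(s^\circ)-\sum_{F,k}\lambda_F^{(k)}W^{2r}_{F,\alpha_F^{(k)}}(s^\circ)-4r(1+\lsum).
\end{equation}
Fix $s\in\cS$ and set $h=3r$. Name the two laws $F$ and $F'$ so that $\lsum_{F'}=\lmin$. In each case we choose a rotation $s^\circ$ of $s$ in \eqref{eq:oracle}. The resulting bound does not depend on $s$, so it bounds $\cE(\widetilde s_\Lambda)$.

\medskip\noindent\emph{Case of (a).}
Take $s^\circ$ from Theorem~\ref{th:rotation}. Then $\auc(s^\circ)\ge\auc(s)-36r$ and $W^{2r}_{F,\alpha}(s^\circ)\le|\Delta_{F,\alpha}(s)|+30r$. Also $W^{2r}_{F',\alpha}(s^\circ)\le1$. Hence
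\[
L_\Lambda(s)-L_\Lambda(\widetilde s_\Lambda)\le40r(1+\lsum)+\lmin .
\]

\noindent\emph{Case of (b).}
If $h>\omega/2$, then $r_n/\omega>1/(48C_0)$ and the bound is trivial for large $C$. Otherwise, let $m=\lfloor\omega/(2h)\rfloor\ge\omega/(4h)$ and $h'=12h/\omega\ge h$. With $x(\cdot)$ as in Appendix~\ref{app:rotation}, let $t_\alpha=\max\{t\in[0,1]:x(t)=\alpha\}$. Then $F^{(1)}([0,t_\alpha))=\alpha+\Delta_{F,\alpha}(s)$.

For each level $\alpha$ of $F$, consider the cells $[t_{\alpha+(i-1)h},t_{\alpha+ih})$ with $-m<i\le m$. Each has $F^{(0)}$-mass $h$. The cells of different levels are disjoint, by separation. The other three laws among $G^{(z)},H^{(z)}$ have total mass $3$, and $3/m\le h'$. So one of the $m$ cells to the left of $t_\alpha$, say $P^-$, has mass at most $h'$ under all four laws. The same holds for a cell $P^+$ to the right.

Rotate the block from the left end of $P^-$ to $t_\alpha$ by moving $P^-$ to its end. Rotate the block from $t_\alpha$ to the right end of $P^+$ by moving $P^+$ to its front. Doing so for all levels of $F$ defines $s^\circ$. It has three properties.
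\begin{itemize}
\item A block $K$ changes the $\auc$ by at most $h'(G(K)+H(K))$. Thus $\auc(s^\circ)\ge\auc(s)-2h'$.
\item For each level $\alpha$ of $F$, the sets $[0,t_\alpha)\setminus P^-$ and $[0,t_\alpha)\cup P^+$ are top sets of $s^\circ$. Their $F^{(0)}$-masses are $\alpha-h$ and $\alpha+h$, and their $F^{(1)}$-masses are within $h'$ of $\alpha+\Delta_{F,\alpha}(s)$. By monotonicity, $W^{2r}_{F,\alpha}(s^\circ)\le|\Delta_{F,\alpha}(s)|+2h'$.
\item By \eqref{eq:topsets}, each top set of either $s$ or $s^\circ$ differs from some top set of the other by part of one moved cell. So their ROC curves between $F'^{(0)}$ and $F'^{(1)}$ are $h'$-close. By (F1) and Lemma~\ref{lem:close}(ii), $W^{2r}_{F',\alpha}(s^\circ)\le|\Delta_{F',\alpha}(s)|+\min(1,3\kappa h')$ for all $\alpha$.
\end{itemize}
Now \eqref{eq:oracle} gives
\[
L_\Lambda(s)-L_\Lambda(\widetilde s_\Lambda)\le(4r+2h')(1+\lsum)+\lmin\min(1,3\kappa h'),\qquad h'=36r/\omega .
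\]

\noindent\emph{Case of (c).}
Take $s^\circ=s$. By (F1), $W^{2r}_{F,\alpha}(s)\le|\Delta_{F,\alpha}(s)|+\min(1,2\kappa r)$, and likewise for $F'$. So $\cE(\widetilde s_\Lambda)\le4r(1+\lsum)+\lsum\min(1,2\kappa r)$. For $\widehat s_\Lambda$, Lemma~\ref{lem:close}(ii) gives
\[
\cE(\widehat s_\Lambda)\le2\sup_{s\in\cS}|\widehat L_\Lambda(s)-L_\Lambda(s)|\le4r+2\lsum\min(1,(\kappa+1)r).
\]

\noindent\emph{Conclusion.}
The three statements follow from $r\le8C_0r_n$ and $r_n\le\min(1,\kappa r_n)$. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Let $\widetilde s$ maximize $\widehat{\auc}$ among the $s\in\cS^\circ$ with $\widehat W^r_{F,\alpha}(s)\le\gamma(\alpha)+32r$ for all $\alpha$. If there is none, let $\widetilde s$ be arbitrary. As above, we may assume $r_n\le1/5$ and work on the event where \eqref{eq:dev} holds.

For $s\in\cS_\gamma$, the rotation given by Theorem~\ref{th:rotation} with $h=3r$ is feasible, by \eqref{eq:dev}. Hence $\auc(\widetilde s)\ge\auc(s)-40r$. By \eqref{eq:dev} again, $|\Delta_{F,\alpha}(\widetilde s)|\le\gamma(\alpha)+34r$ for all $\alpha$. \qed

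\section{Proofs of Lower Bounds}

We use Assouad's hypercube method and a two-point test \citep[Chapter~2]{Tsy09}. For lower bounds in ranking without fairness constraints, see \citet{CR11}. We first work with piecewise constant densities and smooth them at the end.

\subsection{Definitions}

\textbf{The class.}
Let $\X=[0,1)$, split into slots $I_j=[\frac{j-1}7,\frac j7)$, $j=1,\dots,7$. Let $d=\lfloor(V-1)/2\rfloor\ge V/4$, and split each of $I_3$ and $I_5$ into $d$ equal intervals. For $\tau\in\{-1,+1\}^d$, let $T_\tau$ exchange by translation the $i$-th intervals of $I_3$ and $I_5$ whenever $\tau_i=-1$, and fix all other points. Let $s_\tau=1-T_\tau$ and $\cS=\{s_\tau\}$.

The top sets of $\cS$ have at most $2^d(m+1)$ traces on $m$ points. This is less than $2^m$ for $m=2d+2$, so their VC dimension is at most $2d+1\le V$.

\medskip\noindent\textbf{The distributions.}
Let $0<\alpha_-<\alpha_+<1$, to be specified in each case. Fix $\rho$ with
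\[
1<\rho<\min\{\alpha_+/\alpha_-,\ (1-\alpha_-)/(1-\alpha_+)\}.
\]
We use small constants $\nu,\beta>0$ and a slope $a\ge1$. Set
\[
\theta=\beta\min(r_n,1/a),\qquad\beta'=\beta(1-1/a).
\]
For $\sigma\in\{-1,+1\}^d$, let $I^\sigma_j=T_\sigma(I_j)$. Under $\p_\sigma$, each conditional law has a constant density on each $I_j^\sigma$, with the following masses.
\[
\begin{array}{c|ccccccc}
&I_1^\sigma&I_2^\sigma&I_3^\sigma&I_4^\sigma&I_5^\sigma&I_6^\sigma&I_7^\sigma\\\hline
G^{(0)}&g_1&\rho\nu-\beta\theta&\beta(1+\theta)&\beta/a&\beta(1-\theta)&\nu+\beta\theta+\beta'&g_7\\
G^{(1)}&g_1&\rho\nu&\beta&\beta&\beta&\nu&g_7\\
H^{(0)}&h_1&\nu+\beta'&\beta&\beta/a&\beta&\rho\nu&h_7\\
H^{(1)}&h_1&\nu&\beta&\beta&\beta&\rho\nu&h_7
\end{array}
\]
Here
\[
g_1=\alpha_+-\rho\nu-\beta,\quad g_7=1-\alpha_+-\nu-2\beta,\quad h_1=\alpha_--\nu-2\beta,\quad h_7=1-\alpha_--\rho\nu-\beta .
\]
Each row sums to $1$. With $A=I_1^\sigma\cup I_2^\sigma\cup I_3^\sigma$, we have
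\begin{equation}\label{eq:fair}
G^{(z)}(A)=\alpha_+,\qquad H^{(z)}(A\cup I_4)=\alpha_-\qquad(z=0,1).
\end{equation}
We use two designs.
\begin{itemize}
\item In \emph{Design I}, $\p_\sigma\{Y=y,Z=0\}=\epsilon$ and $\p_\sigma\{Y=y,Z=1\}=\frac12-\epsilon$ for both $y$. Then $G$ and $H$ are mixtures of their two rows, with weight $q=2\epsilon\le\frac12$ on the row of group $0$.
\item In \emph{Design II}, both groups use the rows of group $0$, which amounts to $q=1$. We set $\p_\sigma\{Y=+1,Z=z\}=\epsilon$ and $\p_\sigma\{Y=-1,Z=z\}=\frac12-\epsilon$ for both $z$.
\end{itemize}

\noindent\textbf{The constants.}
Let $\ell_j=G(I_j^\sigma)/H(I_j^\sigma)$. Then $(\ell_3,\ell_4,\ell_5)=(1+q\theta,1,1-q\theta)$. For fixed small $\nu$, as $\beta\to0$, we have uniformly in $q$, $a$ and $\theta\le\beta$:
\[
\ell_1\to\frac{\alpha_+-\rho\nu}{\alpha_--\nu}>\rho,\qquad\ell_2\to\rho,\qquad\ell_6\to\frac1\rho,\qquad\ell_7\to\frac{1-\alpha_+-\nu}{1-\alpha_--\rho\nu}<\frac1\rho .
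\]
We can therefore fix $\nu$ and then $\beta$, depending only on $\alpha_\pm$ and the levels, so that:
\begin{enumerate}
\item[(C1)] $\beta\le1/10$, $2\beta\le(\rho-1)\nu$, and all entries of columns $1,2,6,7$ are at least $\beta$;
\item[(C2)] $\ell_1\ge\dots\ge\ell_7$, with $\ell_2-\ell_3\ge\beta$ and $\ell_5-\ell_6\ge\beta$;
\item[(C3)] no level of $G$ other than $\alpha_+$ lies in $[g_1,1-g_7]$, and no level of $H$ other than $\alpha_-$ lies in $[h_1,1-h_7]$.
\end{enumerate}
All densities lie in $[7\beta/(2a),7]$. We take $\kappa_0\geq4/\beta$ and use either $a=1$ or $a=\beta\kappa/2\ge2$. In both cases the ratio of the density bounds is at most $\kappa$. In the second case,
\begin{equation}\label{eq:atheta}
a\theta=\beta\min(1,ar_n)\ge(\beta^2/2)\min(1,\kappa r_n).
\end{equation}

\noindent\textbf{The best score.}
By \eqref{eq:fair} and (C3), $s_\sigma$ pays no penalty under $\p_\sigma$. By (C2), it orders $\X$ by the ratio of the densities $f_G,f_H$ of $G,H$. Comparing the two possible orders of each pair gives the classical identity \citep[see][]{CLV08}: for tie-free $s$,
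\begin{equation}\label{eq:aucloss}
\auc(s_\sigma)-\auc(s)=\iint\big(f_G(x)f_H(x')-f_G(x')f_H(x)\big)_+\,\I\{s(x)<s(x')\}\,dx\,dx' .
\end{equation}
So $\cE(s)$ is the sum of two nonnegative terms: this $\auc$ loss and the penalty of $s$. For randomized scores, here and below, we work on $\X\times[0,1]$ and multiply every measure by the uniform law.

\subsection{Reduction to Testing}

Let $s$ be the output of the learner. Let $E_0$ be its top set containing half of the Lebesgue measure of $I_3\cup I_5$. This set is determined by $s$ up to null sets. Let $e_\sigma$ be the fraction of $I_3^\sigma$ outside $E_0$, which is also the fraction of $I_5^\sigma$ inside $E_0$.

For any top set $E$ of $s$, let $\varphi_j(E)$ be the fraction of $I_j^\sigma$ inside $E$. Since $E\subset E_0$ or $E_0\subset E$,
\begin{equation}\label{eq:frac}
1-\varphi_3(E)+\varphi_5(E)\ge e_\sigma .
\end{equation}

\begin{lemma}\label{lem:test}
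In either design, for every learner there is $\sigma$ such that $\p_\sigma^{\otimes n}\{e_\sigma\ge1/4\}>\delta$.
\end{lemma}

\begin{proof}
The conditional law of $X$ depends on $\sigma$ only for label--group pairs of total probability at most $2\epsilon$. Also $\log\frac{1+\theta}{1-\theta}\le3\theta$, as $\theta\le1/2$. So if $\sigma$ and $\sigma'$ differ in $i$ coordinates, the Kullback--Leibler divergence between the laws of the samples is at most
\[
\frac id\cdot12n\epsilon\beta\theta^2\le\frac id\cdot12\beta^3\big(V+\log(1/\delta)\big)\le\frac id\cdot\frac{\max\{d,\log(1/\delta)\}}8 .
\]
Let $v_i\in[-1,1]$ be the fraction of the $i$-th interval of $I_3$ inside $E_0$, minus the corresponding fraction for $I_5$. Then $e_\sigma=\frac12-\frac1{2d}\sum_i\sigma_iv_i$.

Suppose that $d\ge\log(1/\delta)$. By Pinsker's inequality, the sample laws for neighboring $\sigma$'s are at total variation distance at most $1/4$. For uniformly random $\sigma$, each $\sigma_iv_i$ thus has mean at most $1/4$, and $e_\sigma$ has mean at least $3/8$. As $e_\sigma\le1$, the event $\{e_\sigma\ge1/4\}$ has probability at least $1/6>\delta$ for some $\sigma$.

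Suppose that $d<\log(1/\delta)$. Any test between two laws with divergence $K$ has error probabilities summing to at least $e^{-K}/2$ \citep[Lemma~2.6]{Tsy09}. Apply this to $\sigma=\pm(1,\dots,1)$, noting that $e_\sigma+e_{-\sigma}=1$. For one of the two, the event $\{e_\sigma\ge1/2\}$ has probability at least $\delta^{1/8}/4$. This exceeds $\delta$, since $\delta\le1/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

In each case we take $\sigma$ from Lemma~\ref{lem:test} and bound $\cE(s)$ from below on the event $\{e_\sigma\ge1/4\}$. Write $\Delta_+=\Delta_{G,\alpha_+}(s)$ and $\Delta_-=\Delta_{H,\alpha_-}(s)$. There are top sets $E_+,E_-$ of $s$ with
\[
G^{(0)}(E_+)=\alpha_+,\quad G^{(1)}(E_+)=\alpha_++\Delta_+,\qquad
H^{(0)}(E_-)=\alpha_-,\quad H^{(1)}(E_-)=\alpha_-+\Delta_- .
\]
We abbreviate $\varphi_j=\varphi_j(E_+)$.

For (a) and (b), we may assume that the largest weight $\lambda$ is attached to a level of $G$. Otherwise, replace $(X,Y)$ by $(1-X,-Y)$ and each score $s$ by $x\mapsto1-s(1-x)$. Up to null sets this preserves $\cS$ and the $\auc$, and for positive densities it exchanges $|\Delta_{G,\alpha}|$ and $|\Delta_{H,1-\alpha}|$. We let $\alpha_+$ be this level of $G$ and set $\alpha_-=\alpha_+/2$. If there is no constraint at all, we take $\lambda=0$ and $\alpha_+=1/2$.

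\medskip\noindent\emph{Case of (a), with $\lambda\le1$.}
Use Design II and $a=1$. Every point of $I_3^\sigma\setminus E_0$ is ranked below every point of $I_5^\sigma\cap E_0$. By \eqref{eq:aucloss},
\[
\cE(s)\ge2\beta^2\theta e_\sigma^2\ge\beta^3\min(1,r_n)/8 .
\]

\noindent\emph{Case of (a), with $\lambda>1$.}
Use Design I and $a=1$. The table and \eqref{eq:frac} give
\[
\Delta_+=(G^{(1)}-G^{(0)})(E_+)=\beta\theta(\varphi_2-\varphi_3+\varphi_5-\varphi_6)\ge\beta\theta\big(\tfrac14-(1-\varphi_2)-\varphi_6\big).
\]
If both $1-\varphi_2$ and $\varphi_6$ are at most $1/16$, the penalty is at least $\lambda\beta\theta/8$.

Suppose that $1-\varphi_2>1/16$. Then $I_2\setminus E_+$ has Lebesgue measure at least $1/112$. All densities lie in $[\beta,7]$, and $G^{(0)}(E_+\setminus A)=G^{(0)}(A\setminus E_+)$ by \eqref{eq:fair}. So $E_+\setminus A$ has Lebesgue measure at least $\beta/784$. On the product of these two sets, the integrand in \eqref{eq:aucloss} is at least $\beta^3$, by (C2). The $\auc$ loss is thus at least $10^{-5}\beta^4$. If $\varphi_6>1/16$, the same argument applies to $A\setminus E_+$ and $I_6\cap E_+$. Altogether,
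\[
\cE(s)\ge\min\big\{10^{-5}\beta^4,\ \lambda\beta^2\min(1,r_n)/8\big\}.
\]

\noindent\emph{Case of (b).}
Use Design I and $a=\beta\kappa/2$. The output is some $s_\tau$. Its top set $T_\tau(I_1\cup I_2\cup I_3)$ has $G^{(0)}$-mass $\alpha_+-2\beta\theta e_\sigma$ and $G^{(1)}$-mass $\alpha_+$. The slot $I_4$ comes next in the ranking. Its $G^{(0)}$-mass is $\beta/a\ge2\beta\theta$, and $G^{(1)}=aG^{(0)}$ on it. Hence $\Delta_+=2a\beta\theta e_\sigma$ and
\[
\cE(s)\ge\lambda\,a\beta\theta/2 .
\]

\noindent\emph{Case of (c).}
Take $\alpha_-=\alpha_H^{(i)}$ and $\alpha_+=\alpha_G^{(j)}$. Use Design I and $a=\beta\kappa/2\ge2$. The penalty of $s$ is at least $\lambda'(|\Delta_+|+|\Delta_-|)$. One of the top sets $E_+,E_-$ contains the other.

Suppose first that $E_+\subset E_-$. Consider the signed measure
\[
D=\big(aG^{(0)}-G^{(1)}\big)-\big(aH^{(0)}-H^{(1)}\big).
\]
Its masses on $I_1^\sigma,\dots,I_4^\sigma$ are
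\[
(a-1)(g_1-h_1),\qquad(a-1)\big((\rho-1)\nu-\beta\big)-a\beta\theta,\qquad a\beta\theta,\qquad0,
\]
and the table shows that $D(I^\sigma_{8-j})=-D(I_j^\sigma)$. The first mass is nonnegative because $\ell_1\ge1$. The second is nonnegative by (C1), since $a\ge2$ and $a\theta\le1$. So $D$ has nonnegative density on $A$ and nonpositive density elsewhere. With \eqref{eq:frac}, this gives
\[
D(A)-D(E_+)\ge a\beta\theta(1-\varphi_3+\varphi_5)\ge a\beta\theta/4 .
\]
The measure $aH^{(0)}-H^{(1)}$ is nonnegative and vanishes on $I_4$. By \eqref{eq:fair}, it follows that $D(A)=(a-1)(\alpha_+-\alpha_-)$. Since $E_+\subset E_-$, it also follows that
\[
D(E_+)\ge\big(aG^{(0)}-G^{(1)}\big)(E_+)-\big(aH^{(0)}-H^{(1)}\big)(E_-)=D(A)-\Delta_++\Delta_- .
\]
Hence $\Delta_+-\Delta_-\ge a\beta\theta/4$, and the penalty is at least $\lambda'a\beta\theta/4$.

Suppose now that $E_-\subset E_+$. If $|\Delta_+|$ or $|\Delta_-|$ exceeds $\beta/4$, the same bound on the penalty holds, as $a\theta\le1$. Otherwise, let $\bar\beta=G(I_4)=H(I_4)\ge(1-q)\beta\ge\beta/2$. Then
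\[
H(E_-)=\alpha_-+(1-q)\Delta_-\ge\alpha_--\bar\beta/4,\qquad
G(E_-)\le G(E_+)=\alpha_++(1-q)\Delta_+\le\alpha_++\bar\beta/4 .
\]
So $\roc_{H_s,G_s}\le\alpha_++\bar\beta/4$ on the interval $[\alpha_--\bar\beta/2,\alpha_--\bar\beta/4)$. The corresponding curve of $s_\sigma$ contains the segment from $(\alpha_--\bar\beta,\alpha_+)$ to $(\alpha_-,\alpha_++\bar\beta)$, so it is at least $\alpha_++\bar\beta/2$ on this interval. By the Neyman--Pearson lemma, it dominates $\roc_{H_s,G_s}$ everywhere. The $\auc$ loss is therefore at least $\bar\beta^2/16\ge\beta^2/64$. Altogether,
\[
\cE(s)\ge\min\big\{\beta^2/64,\ \lambda'a\beta\theta/4\big\}.
\]

\noindent\emph{Conclusion.}
With \eqref{eq:atheta}, each case gives $\cE(s)\ge2c\,\Phi$ with probability larger than $\delta$, for a constant $c>0$ depending only on the levels. It remains to make the densities continuous, as Assumption~\ref{ass:density} requires.

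Consider the partition of $\X$ into the five unsplit slots and the $2d$ small intervals. For $\zeta\in(0,1)$, let $\xi:[0,1]\to[0,1]$ be continuous, vanish at the endpoints of these pieces, and have average $1-\zeta$ on each piece. Replace each conditional density $f$ by $1+(f-1)\xi$.

The new function is a probability density with values in $[7\beta/(2a),7]$. It is continuous and equals $1$ at all endpoints, so every $s_\tau(X)$ has a continuous density with the same bounds. Assumptions~\ref{ass:basic} and~\ref{ass:density} now hold.

Each conditional law has moved by at most $\zeta$ in total variation, and the law of the sample by at most $n\zeta$. Before smoothing, $F^{(1)}\le\kappa F^{(0)}$ as measures on $\X$, so (F1) applies to every tie-free score. By (F2) and Lemma~\ref{lem:close}(ii), the objective of every such score has moved by at most $(2+(\kappa+1)\lsum)\zeta$. For small enough $\zeta$, we thus have $\cE(s)\ge c\,\Phi$ with probability larger than $\delta$. \qed

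\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bound on $\mathcal M_{\rm proper}$ follows from Theorem~\ref{th:upper}(c) for $\widehat s_\Lambda$, together with $\cE\le1+\lsum$ when $r_n>1$. The upper bound on $\mathcal M$ follows from Theorem~\ref{th:upper}(b) and from the uniformly random ranking, which pays no penalty and has $\cE\le1/2$.

With equal weights within each label, $\lambda_F^{(k)}=\lsum_F/m_F$. In Theorem~\ref{th:lower} we then have $\lambda\asymp\lsum$ and $\lambda'\asymp\lmin$. Parts (a) and (b) give the lower bound on $\mathcal M_{\rm proper}$. Part (a), together with part (c) when both labels are constrained, gives the lower bound on $\mathcal M$. \qed

\end{document}
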